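\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Rad}{\hat{\mathfrak{R}}_n}
\newcommand{\op}{\mathrm{op}}

\title{Dropout Rademacher Complexity of Deep Networks\\ with Bounded Stable Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Width-free generalization bounds for deep networks typically multiply a capacity factor over all layers, or else converge slowly in the sample size $n$. We show that neither is necessary. Consider bias-free networks with $k$ hidden layers of any widths, inputs in the unit ball, and $1$-Lipschitz activations that vanish at zero. Suppose that the $j$th weight matrix has spectral norm at most $B_j$ and Frobenius norm at most $\sqrt{s_j}B_j$, and that each unit is kept with probability $\rho$. For a $1$-Lipschitz loss averaged over the dropout masks, we prove that the Rademacher complexity is
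\[
O\Big(\rho^{(k+1)/2}\prod\nolimits_j B_j\,\sqrt{\textstyle\sum_j s_{j-1}s_j}\;\frac{\ln^2n}{\sqrt n}\Big).
\]
Even without dropout this improves the best known sample complexity for such networks, from quartic to quadratic in the inverse accuracy, up to logarithms. For $\rho=1$ and equal budgets $s_j=s$, with unit-dependent activations and $4\log_2s\le k\le e^{\sqrt s}$, we also show that the exponents of $n$, $k$ and $s$ are all optimal.
\end{abstract}

Deep neural networks often have many more weights than training examples. A useful theory should therefore bound their capacity by the magnitudes of the weights and not by their number. It should also cover the way in which networks are trained, and one common ingredient of training is dropout, the random omission of units \cite{HSK12}.

Gao and Zhou \cite{GZ16} asked for a bound with three features: it should not depend on the number of units, it should decay as $1/\sqrt n$, and dropout should reduce it by a factor exponential in the depth. Their estimate, like most later width-free ones, multiplies an $L_1$ or Frobenius norm over all layers. Such a product can exceed the product of the spectral norms, which already controls the size of the output, by a factor exponential in the depth. The basic question is how much must be paid \emph{beyond} the product of spectral norms.

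In this paper we answer this question in terms of stable ranks, that is, squared ratios of Frobenius to spectral norms. If the weight matrices have stable ranks at most $s_0,\ldots,s_k$, the price is $\sqrt{\Sigma/n}$ up to logarithms, where $\Sigma=\sum_js_{j-1}s_j$ (Theorem~\ref{thm:main}). Notice that $\Sigma$ is the number of weights in a network whose widths are the stable ranks. The bound holds for bias-free networks of any widths, with Lipschitz activations that vanish at zero. Under dropout of units, it holds for the mask-averaged loss with the factor $\rho^{(k+1)/2}$ proposed in \cite{GZ16}. For equal stable ranks and no dropout, Theorem~\ref{thm:lower} gives a nearly matching lower bound over a wide range of depths. Its networks use several different activations, and we do not claim it for ReLU alone.

\subsection*{Related Work}
Rademacher bounds for dropout were first studied in \cite{WZZ13,GZ16}. Arora et al.\ \cite{ABMS21} bounded the capacity of networks with one hidden layer through the regularizer that dropout induces.

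Without dropout, three well-known bounds have the form $\Gamma\prod_jB_j/\sqrt n$ up to logarithms. Golowich et al.\ \cite{GRS18} obtained $\Gamma=\sqrt{k\prod_js_j}$ for homogeneous activations, which is exponential in the depth. The margin bound of Neyshabur et al.\ \cite{NBS18} has $\Gamma=k\sqrt{m\sum_js_j}$, where $m$ is the width. Bartlett et al.\ \cite{BFT17}, with zero reference matrices, obtained $\Gamma=(\sum_ja_j^{2/3})^{3/2}$, where $a_j$ is the sum of the row norms of the $j$th matrix divided by its spectral norm. Here $a_j\ge s_j$, and $a_j$ can grow with the width while $s_j$ stays fixed. Our factor $\sqrt\Sigma$ is at most a constant times each of these three.

The closest work is that of Shamir \cite{Sha26}, who introduced the quantity $\Sigma$ and proved a width-free bound of order $(\Sigma/n)^{1/4}\prod_jB_j$, up to logarithms and without dropout. We take three ideas from that paper: sampling the units layer by layer, charging the sampling variance to the squared norm that the layer destroys, and rounding activations with an error charged in the same way. The slower rate there comes from describing a whole matrix between consecutive sets of sampled units. We describe most sampled units very coarsely, and never describe their outgoing weights. The main step is to show that the resulting features remain simple enough for the argument to be repeated at the next layer.

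Sampling at several accuracies is the multilevel Monte Carlo method \cite{Gil08,RG15}. Random descriptions of networks were developed by Daniely and Granot \cite{DG19,DG24}, who also used estimates at several accuracies for one hidden layer. Our lower bound stores labels in the weights as in \cite{MS23}, uses folding maps as in \cite{ALG19}, and reads the labels back by local decoding of a lifted Reed--Muller code \cite{GKS13}.

Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:gen} collects general tools. Section~\ref{sec:net} treats one unit, one layer and deep networks in turn, and then proves the lower bound. Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}
Let $\mathcal X=\{\x\in\mathbb R^d:\|\x\|_2\le\hat B\}$, and let $S_n=\{(\x_i,y_i)\}_{i\in[n]}$ be a sample with $n\ge2$. We write $\odot$ for the entrywise product and $\|\cdot\|_\op$, $\|\cdot\|_F$ for the spectral and Frobenius norms. The letters $C$ and $c$ denote positive absolute constants. A \emph{contraction} is a $1$-Lipschitz function $\phi\colon\mathbb R\to\mathbb R$ with $\phi(0)=0$. It is \emph{flat beyond $R$} if it is constant on $(-\infty,-R]$ and on $[R,\infty)$.

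A network with $k\ge1$ hidden layers and dropout of units computes
\[
\z_1=W_0(\rr_0\odot\x),\qquad \z_{j+1}=W_j\big(\rr_j\odot\sigma_j(\z_j)\big)\quad(j\in[k]),\qquad f(\w,\x,\rr)=\z_{k+1}\in\mathbb R.
\]
The entries of the masks $\rr_j$ are independent Bern$(\rho)$ variables, with $0<\rho\le1$. This is Type I dropout in \cite{GZ16}. The map $\sigma_j$ applies to each coordinate an $L$-Lipschitz function that vanishes at zero. These functions may differ between units and may be learned, so we regard them as part of $\w$.

Given $B_0,\ldots,B_k>0$ and positive integers $s_0,\ldots,s_k$, let $\W$ consist of all such networks, of all finite widths, with
\[
\|W_j\|_\op\le B_j,\qquad\|W_j\|_F^2\le s_jB_j^2\qquad(0\le j\le k).
\]
Since $W_k$ has one row, we take $s_k=1$. Put
\[
M_\rho=\rho^{(k+1)/2}L^k\hat B\prod_{j=0}^kB_j,\qquad\Sigma=\sum_{j=1}^ks_{j-1}s_j.
\]
Observe that $k\le\Sigma$ and $s_j\le\Sigma$.

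Let the loss $\ell$ be $L_\ell$-Lipschitz in its first argument. Training with a fresh mask at every step is stochastic minimization of the mask-averaged loss, so we study the class
\[
\mathcal L_\W=\big\{(\x,y)\mapsto E_\rr\,\ell(f(\w,\x,\rr),y):\w\in\W\big\}.
\]
The choice $\ell(f,y)=f$ gives the class $\F_\W$ of averaged predictors, which are the ordinary networks when $\rho=1$. For a class $\mathcal G$ and independent uniform signs $\epsilon_i$, let
\[
\Rad(\mathcal G)=E_\epsilon\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\epsilon_ig(\x_i,y_i).
\]
We denote by $\mathcal N(\mathcal G,t)$ the covering number at radius $t$ in the root mean square distance on $S_n$.

The definition in \cite{GZ16} freezes one mask for each example. For that quantity no width-free bound tends to zero, even with one hidden layer, so the bounds stated there for hidden layers need a width term. Indeed, take $0<\rho<1$, $d=1$, all $\x_i=1$ and the ReLU. As the width grows, with probability tending to one some hidden unit is kept exactly on the examples with $\epsilon_i=1$. The network that uses only this unit, with weights $1$, has expected correlation tending to $\rho/2$. This is why we average over the masks. The expected risk is the same under both definitions.

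\section{General Covering and Generalization Bounds}\label{sec:gen}
Let $R(\w)$ and $\hat R(\w)$ be the expected and empirical means of the mask-averaged loss. If $S_n$ is drawn i.i.d.\ and $\ell$ takes values in $[0,B]$, then with probability at least $1-p$, all $\w\in\W$ satisfy \cite{BM02,MRT18}
\begin{equation}\label{eq:gen}
R(\w)\le\hat R(\w)+2\Rad(\mathcal L_\W)+3B\sqrt{\ln(2/p)/(2n)}.
\end{equation}
For a class bounded by $1$ in absolute value and $0<\alpha\le1$, Dudley's bound \cite{SST10} gives
\begin{equation}\label{eq:dudley}
\Rad(\mathcal G)\le4\alpha+\frac{12}{\sqrt n}\int_\alpha^1\sqrt{\ln\mathcal N(\mathcal G,t)}\,dt.
\end{equation}

We view each unit as a random variable, a function of a uniformly chosen example and of the masks. Let $\HH$ be the $L^2$ space of a probability space. For $Z=(Z_1,\ldots,Z_m)\in\HH^m$, put $\|Z\|^2=\sum_aEZ_a^2$. Matrices act on such vectors in the usual way, and $\|WZ\|\le\|W\|_\op\|Z\|$.

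\begin{definition}
A \emph{frame of size $s$} in $\HH$ is a pair $(\V,T)$, where $\V\subseteq\HH$ is a subspace of dimension at most $4s$, and $T$ is a finite vector of elements of $\HH$ with $\|T\|\le1$. We say that $Z\in\HH^m$ has \emph{residual} $\eta$ in this frame if
\[
Z=Z^\circ+UT\quad\text{for some }Z^\circ\in\V^m\text{ and some real matrix }U\text{ with }\|U\|_F^2\le s\eta.
\]
\end{definition}

Our description of a network will specify one frame for each layer. It will never specify $Z^\circ$ or $U$, whose sizes depend on the width. The first lemma bounds the cost of describing one coordinate once the frame is known.

\begin{lemma}\label{lem:cover}
Let $(\V,T)$ be a frame of size $s$, and let $A>0$ and $0<\zeta\le1$. The set of all $z=z^\circ+u^\top T$ with $z^\circ\in\V$, $\|u\|_2\le A$ and $\|z\|\le1$ has a $\zeta$-cover in $\HH$ of log-cardinality at most $C(A^2/\zeta^2+s\ln(2/\zeta))$.
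\end{lemma}
\begin{proof}
Let $P$ be the orthogonal projection onto $\V$. Then $z=Pz+(I-P)u^\top T$. The first term lies in the unit ball of $\V$, which has a $\zeta/2$-cover of size $(6/\zeta)^{4s}$. The second lies in a finite-dimensional ellipsoid of Gaussian width at most $A\|T\|\le A$. By Sudakov's inequality \cite{LT91}, a set of Gaussian width at most $A$ has a $\zeta/2$-cover of log-cardinality at most $CA^2/\zeta^2$.
\end{proof}

For a contraction $\phi$, put $d_\phi(u)=|u|-|\phi(u)|$. This function is $2$-Lipschitz, and $d_\phi(u)^2\le u^2-\phi(u)^2$. The next lemma is a version of the rounding used in \cite{Sha26}.

\begin{lemma}\label{lem:act}
For $R\ge1$ and $\gamma,\zeta\in(0,1]$, there is a set $\Psi$ of bounded step functions with $\ln|\Psi|\le C\gamma^{-1}\ln^2(2R/\zeta)$ and the following property. For every contraction $\phi$ that is flat beyond $R$, some $\psi\in\Psi$ satisfies $|\psi(u)-\phi(u)|\le\gamma d_\phi(u)+2\zeta$ for all $u$.
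\end{lemma}
\begin{proof}
We treat $u\ge0$, since the other half-line is symmetric. The functions $a_\pm(u)=u\pm\phi(u)$ are nonnegative and nondecreasing, and their minimum is $d_\phi$. On the grid $\zeta\mathbb Z\cap[0,R]$, round them down to values $\tilde a_\pm$ in $\{0\}\cup\{\zeta(1+\gamma)^i:i\ge0\}$. Then $0\le a_\pm-\tilde a_\pm\le\gamma\tilde a_\pm+\zeta$.

Since $a_\pm\le2R$ on the grid, at most $C\gamma^{-1}\ln(2R/\zeta)$ rounded values are possible. A nondecreasing sequence is determined by how often it takes each value, and each count has at most $R/\zeta+2$ possibilities. This gives the stated bound on the number of pairs $(\tilde a_+,\tilde a_-)$.

At a grid point, set $\psi(u)=\tilde a_+(u)-u$ if $\tilde a_+(u)\le\tilde a_-(u)$, and $\psi(u)=u-\tilde a_-(u)$ otherwise. The error is at most $\gamma d_\phi(u)+\zeta$. At any other $u\ge0$, use the value at the largest grid point $u'\le u$. The claim follows from $|\phi(u)-\phi(u')|\le\zeta$ and $d_\phi(u')\le d_\phi(u)$.
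\end{proof}

Finally, we quote a result on column selection. It is stated for matrices in \cite{GS12}, and applies here because finitely many elements of $\HH$ span a Euclidean space.

\begin{lemma}[\cite{GS12}]\label{lem:css}
Let $G,G'\in\HH^m$, and suppose that the coordinates of $G'$ span a space of dimension at most $r$. Then there are at most $2r$ coordinates of $G$ such that the orthogonal projection $P$ onto their span, applied to every coordinate, satisfies $\|G-PG\|^2\le2\|G-G'\|^2$.
\end{lemma}

\section{Dropout on Networks of Arbitrary Width}\label{sec:net}
In the first two subsections, $k\ge1$ and $R\ge1$ are fixed parameters.

\subsection{One Hidden Unit}
We first approximate the output of a unit by an element of a finite dictionary. The error is small when the residual is small and the activation loses little norm.

\begin{lemma}\label{lem:unit}
For every frame of size $s$ in $\HH$ and every $\gamma\in(0,1]$, there is a set $\mathcal D_\gamma\subset\HH$ containing $0$ with
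\[
\ln|\mathcal D_\gamma|\le Cs\big(\gamma^{-2}+\gamma^{-1}\ln^2(2kR/\gamma)\big)
\]
and the following property. If $z\in\HH$ has $\|z\|\le1$ and residual $\eta\ge1/k$, and $\phi$ is a contraction that is flat beyond $R$, then some $g\in\mathcal D_\gamma$ satisfies
\[
\|\phi(z)-g\|^2\le\gamma^2\big(\eta+\|z\|^2-\|\phi(z)\|^2\big).
\]
\end{lemma}
\begin{proof}
If $\gamma^2\eta\ge1$, take $g=0$. Otherwise, let $\zeta$ be the power of two in $(\gamma\sqrt\eta/16,\gamma\sqrt\eta/8]$. It lies in $(\gamma/(16\sqrt k),1/8]$, so it has at most $C\ln(2k/\gamma)$ possible values. Lemma~\ref{lem:cover} with $A=16\sqrt s\,\zeta/\gamma\ge\sqrt{s\eta}$ gives a cover element $\tilde z$ with $\|z-\tilde z\|\le\zeta$. Lemma~\ref{lem:act} with parameters $\gamma/2$ and $\zeta$ gives a function $\psi$. Then
\[
\|\phi(z)-\psi(\tilde z)\|\le\zeta+\frac\gamma2\big(\|d_\phi(z)\|+2\zeta\big)+2\zeta\le\frac\gamma2\big(\sqrt\eta+\|d_\phi(z)\|\big),
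\]
and $\|d_\phi(z)\|^2\le\|z\|^2-\|\phi(z)\|^2$. Let $\mathcal D_\gamma$ consist of $0$ and all the functions $\psi(\tilde z)$, over all values of $\zeta$. The two lemmas bound its size.
\end{proof}

We fix one such dictionary for every frame and every $\gamma$.

\subsection{One Hidden Layer}
Let $\xi_1,\xi_2,\ldots$ be i.i.d.\ variables with $E\xi_a^2=1$, independent of the elements of $\HH$. Let $\HH'$ be the $L^2$ space that includes them. They will be the rescaled masks of the layer. The construction below makes random choices of its own, unrelated to the masks, and $\mathbf E$ denotes expectation over these choices.

\begin{lemma}\label{lem:layer}
Let $0<\delta\le1/4$ and $\Lambda=\ln(2kR/\delta)$. Suppose that
\begin{itemize}
\item $Z\in\HH^m$ has $\|Z\|\le1$ and residual $\eta\ge1/k$ in a frame $(\V,T)$ of size $s$;
\item for $a\in[m]$, the contraction $\phi_a$ is flat beyond $R\kappa_a$, where $\kappa_a\ge0$ and $\sum_a\kappa_a^2\le1$;
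\item the matrix $W$ has $m$ columns, $\|W\|_\op\le1$ and $\|W\|_F^2\le s'$, for a positive integer $s'$.
\end{itemize}
Put $H=(\xi_a\phi_a(Z_a))_{a\in[m]}$ and $e=\|Z\|^2-\|WH\|^2$. Then there is a random construction, with finitely many outcomes, of a frame $(\V',T')$ of size $s'$ in $\HH'$ and a vector $Z'$ with $\|Z'\|\le1$ and residual $\eta'\ge1/k$ in that frame, such that:
\begin{enumerate}
\item[(a)] $\mathbf E\|Z'-Y\|^2\le(1+1/k)\|WH-Y\|^2+\delta(\eta+e)$ for every fixed $Y$ with $\|Y\|\le1$;
\item[(b)] $\mathbf E\eta'\le\eta/2+17e+1/k$;
\item[(c)] after the variables $\xi_a$ are renumbered, $(\V',T')$ is determined by $(\V,T)$ and a self-delimiting bit string of expected length at most $Css'\Lambda^2/\delta$. The decoding rule does not depend on $m$, $Z$, $\eta$, $W$ or the $\phi_a$.
\end{enumerate}
\end{lemma}

Part (b) is what prevents a product over the layers. The new residual is controlled by the norm lost in this layer, while the old residual is halved.

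\begin{proof}
Put $\mu=\eta+e$. Independence gives $\|\xi_ag\|=\|g\|$ for $g\in\HH$. Hence $\|WH\|\le\|H\|\le\|Z\|$, and both $\|Z\|^2-\|H\|^2$ and $\|H\|^2-\|WH\|^2$ lie in $[0,e]$.

\emph{Step 1: approximations at several levels.}
Write $Z=Z^\circ+UT$ with $\|U\|_F^2\le s\eta$, and let $U_a$ be the $a$th row of $U$. Define $\lambda_a\ge0$ by
\[
\lambda_a^2=\|Z_a\|^2+\frac{\|U_a\|_2^2}{s\eta}+\kappa_a^2,\qquad\text{so that}\quad\sum_a\lambda_a^2\le3.
\]
Let $J=\lceil\log_4(k/\delta)\rceil$ and $\gamma_l=2^{-l}/36$ for $0\le l\le J$. If $\lambda_a>0$, then Lemma~\ref{lem:unit} applies to $Z_a/\lambda_a$ and $\phi_a(\lambda_a\,\cdot)/\lambda_a$, and gives $g_{l,a}\in\mathcal D_{\gamma_l}$. If $\lambda_a=0$, put $g_{l,a}=0$. The vectors $G_l=(\lambda_a\xi_ag_{l,a})_a$ satisfy $\|H-G_l\|^2\le\gamma_l^2(3\eta+e)$, so
\begin{equation}\label{eq:level}
\|H-G_l\|\le2\gamma_l\sqrt\mu.
\end{equation}

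\emph{Step 2: the new subspace.}
Let $Q$ be the projection onto the right singular vectors of $W$ whose squared singular values exceed $1/2$. Its rank is at most $2s'$, and $I-W^\top W\succeq(I-Q)/2$. Therefore $\|H-QH\|^2\le2e$, and
\[
\|G_0-QG_0\|\le\sqrt{2e}+2\gamma_0\sqrt\mu.
\]
Apply Lemma~\ref{lem:css} to $G_0$ and $QG_0$. It gives at most $4s'$ coordinates of $G_0$, which we call the \emph{spanning units}. Let $\V'$ be their span and $P$ the projection onto $\V'$. Put $\Delta_0=G_0-PG_0$, and $\Delta_l=G_l-G_{l-1}$ for $1\le l\le J$. Then $G_J=PG_0+\sum_l\Delta_l$. Moreover, $\|\Delta_0\|\le2\sqrt e+3\gamma_0\sqrt\mu$, and $\|\Delta_l\|\le6\gamma_l\sqrt\mu$ for $l\ge1$ by Eq.~\eqref{eq:level}. It follows that
\begin{equation}\label{eq:delta}
\|\Delta_l\|^2\le5\cdot4^{-l}\mu\quad(0\le l\le J),\qquad\Big(\sum_l\|\Delta_l\|\Big)^2\le\Big(2\sqrt e+\frac{\sqrt\mu}4\Big)^2\le8e+\frac\mu8.
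\end{equation}

\emph{Step 3: sampling.}
Let $w_a$ be the $a$th column of $W$, and let $\beta_a=\|w_a\|_2$. Set
\[
\pi_l=\frac1{(l+1)^2}+\frac1{J+1},\qquad\theta_l=\frac{30\cdot4^{-l}}{\delta\pi_l},\qquad p_{l,a}=\min\{1,\theta_l\beta_a^2\}.
\]
Discard the pairs $(l,a)$ with $\beta_a\|\Delta_{l,a}\|=0$, and keep each remaining pair independently with probability $p_{l,a}$. Define
\[
\tilde Z=WPG_0+\sum_{(l,a)\text{ kept}}\frac{w_a\Delta_{l,a}}{p_{l,a}},\qquad Z'=\frac{\tilde Z}{\max\{1,\|\tilde Z\|\}}.
\]
Then $\mathbf E\tilde Z=WG_J$. By Eq.~\eqref{eq:delta} and $\sum_l\pi_l\le3$, the variance of $\tilde Z$ is
\begin{equation}\label{eq:var}
v=\sum_{l,a}\Big(\frac1{p_{l,a}}-1\Big)\beta_a^2\|\Delta_{l,a}\|^2\le\sum_l\frac{\|\Delta_l\|^2}{\theta_l}\le\frac{\delta\mu}2.
\end{equation}
The vector $Z'$ is the projection of $\tilde Z$ onto the unit ball, which contains $Y$. Thus
\[
\mathbf E\|Z'-Y\|^2\le\|WG_J-Y\|^2+v\le(1+1/k)\|WH-Y\|^2+4(1+k)\gamma_J^2\mu+v.
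\]
Since $4(1+k)\gamma_J^2\le\delta/2$, this proves (a).

\emph{Step 4: the new residual.}
Number the kept pairs by $\nu\in[K]$. For the $\nu$th pair $(l,a)$, put $\alpha_\nu=\beta_a\|\Delta_{l,a}\|/p_{l,a}$. Let $A=\sum_\nu\alpha_\nu$ and $n_\nu=\lceil K\alpha_\nu/A\rceil$, so that $\sum_\nu n_\nu\le2K$. Define the $\nu$th coordinate of $T'$ and the $\nu$th column of $U'$ to be
\[
\sqrt{\frac{n_\nu}{2K}}\;\frac{\Delta_{l,a}}{\|\Delta_{l,a}\|}\qquad\text{and}\qquad\alpha_\nu\sqrt{\frac{2K}{n_\nu}}\;\frac{w_a}{\beta_a},
\]
respectively. If $K=0$, take $T'=0$ and $U'=0$. Then $\|T'\|\le1$, $\tilde Z=WPG_0+U'T'$, and
\[
\|U'\|_F^2=\sum_\nu\frac{2K\alpha_\nu^2}{n_\nu}\le2A^2.
\]
The coordinates of $WPG_0$ lie in $\V'$. Hence $\tilde Z$, and also $Z'$, has residual $\eta'=2A^2/s'+1/k$. By the Cauchy--Schwarz inequality, $\mathbf EA\le\sqrt{s'}\sum_l\|\Delta_l\|$, and the variance of $A$ equals $v$. Eqs.~\eqref{eq:delta} and \eqref{eq:var} now give
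\[
\mathbf E\eta'\le16e+\mu/4+\delta\mu+1/k\le\eta/2+17e+1/k,
\]
which is (b).

\emph{Step 5: the description.}
For each spanning unit, record the index of $g_{0,a}$ in its dictionary. For each kept pair, record $l$ and $n_\nu$ in unary, the index of $g_{l,a}$, and, if $l\ge1$, the index of $g_{l-1,a}$. Renumber the units, together with their variables $\xi_a$, so that those with a record come first. List the records unit by unit. A constant number of extra bits per record marks its type, the start of a new unit and the end of the list.

This string determines the new frame. The space $\V'$ is spanned by the functions $\xi_ag_{0,a}$ of the spanning units. The direction of $\Delta_{l,a}$ is that of $(I-P)\xi_ag_{0,a}$ if $l=0$, and that of $\xi_a(g_{l,a}-g_{l-1,a})$ otherwise. Neither $\lambda_a$ nor $w_a$ is needed.

The numbers $n_\nu$ take $O(K)$ bits in total. By Lemma~\ref{lem:unit}, the rest of a record at level $l$ takes at most $Cs(4^l+2^l\Lambda^2)$ bits. The expected number of kept pairs at level $l$ is at most $\theta_ls'$. Since $1/\pi_l\le\min\{(l+1)^2,J+1\}$ and $J+1\le C\Lambda$, the expected length is at most
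\[
Css'\Lambda^2+\frac{Css'}\delta\sum_{l=0}^J\big(J+1+2^{-l}(l+1)^2\Lambda^2\big)\le\frac{Css'\Lambda^2}\delta.\qedhere
\]
\end{proof}

\subsection{Deep Network with $k$ Hidden Layers}
We now apply Lemma~\ref{lem:layer} to the layers in order.

\begin{thm}\label{thm:main}
Let $\W$, $M_\rho$, $\Sigma$ and $\ell$ be as in Section~\ref{sec:pre}. For every sample of size $n\ge2$ with inputs in $\mathcal X$, and every $0<t\le1$,
\begin{equation}\label{eq:entropy}
\ln\mathcal N(\mathcal L_\W,L_\ell M_\rho t)\le\frac{C\Sigma}{t^2}\ln^2\frac{2\Sigma}t.
\end{equation}
Consequently,
\begin{equation}\label{eq:main}
\Rad(\mathcal L_\W)\le CL_\ell\,\rho^{(k+1)/2}L^k\hat B\prod_{j=0}^kB_j\;\sqrt{\sum_{j=1}^ks_{j-1}s_j}\;\frac{\ln^2n}{\sqrt n}.
\end{equation}
\end{thm}

The widths and the input dimension do not appear, even in the logarithms. Together with Eq.~\eqref{eq:gen}, the theorem gives a generalization bound for the dropout objective. For $\rho=1$, it shows that $\tilde O(\Sigma M_1^2/\varepsilon^2)$ examples bring the complexity of $\F_\W$ below $\varepsilon$, compared with $\tilde O(\Sigma M_1^4/\varepsilon^4)$ in \cite{Sha26}. The factor $\rho^{(k+1)/2}$ compares networks with the same norm budgets, as in \cite{GZ16}. If kept units are rescaled by $1/\rho$, that rescaling must be included in the $B_j$.

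\begin{proof}
\emph{Normalization.}
Put $\xi_j=\rr_j/\sqrt\rho$, $c_j=\rho^{j/2}L^{j-1}\hat B\prod_{i<j}B_i$ and $Z_j=\z_j/c_j$. From now on, the subscript of $Z$ denotes the layer. Replace $\x$ by $\x/\hat B$, $W_j$ by $W_j/B_j$, and $\sigma_j$ by $\phi_j=\sigma_j(c_j\,\cdot)/(Lc_j)$. Then
\[
H_0=\xi_0\odot\x,\qquad H_j=\xi_j\odot\phi_j(Z_j),\qquad Z_{j+1}=W_jH_j,\qquad f=M_\rho Z_{k+1}.
\]
All activations are now contractions, $\|W_j\|_\op\le1$ and $\|W_j\|_F^2\le s_j$. For each fixed input, induction gives $E_\rr\|Z_j\|_2^2\le1$ and $E_\rr\|H_j\|_2^2\le1$.

\emph{Clipping.}
Let $R_0=8\sqrt k/t$. For each hidden unit, with incoming weight vector $u$, clip the argument of its activation to $[-R_0\|u\|_2,R_0\|u\|_2]$. The new activations are still contractions. The output is unchanged whenever $\|H_j\|_2\le R_0$ for all $0\le j<k$. For each input, this fails with probability at most $k/R_0^2$. Both outputs have second moment at most $1$, so their expected absolute difference is at most $2\sqrt k/R_0=t/4$.

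We may therefore work with the clipped network. Its layers satisfy the flatness assumption of Lemma~\ref{lem:layer}, with $R=R_0\sqrt\Sigma$ and $\kappa_a=\|u\|_2/\sqrt\Sigma$.

\emph{Compression.}
Take the probability space of a uniform index $i\in[n]$ and the masks, with an infinite supply of mask variables for each hidden layer. Let $\HH_j$ consist of the square integrable functions of $i,\xi_0,\ldots,\xi_{j-1}$. Start with $\hat Z_1=Z_1=W_0H_0$. It has residual $\eta_1=1$ in the frame $(\{0\},H_0)$ of size $s_0$, and this frame does not depend on the network.

For $j=1,\ldots,k$, apply Lemma~\ref{lem:layer} in $\HH_j$ to $\hat Z_j$, $\phi_j$ and $W_j$, with a parameter $\delta\le1/70$. This gives $\hat Z_{j+1}$, its frame and its residual $\eta_{j+1}$. Write $\hat H_j$ and $e_j$ for the quantities $H$ and $e$ of this step.

After the step, apply the renumbering in part (c) to the clipped network as well as to its approximation. It permutes the i.i.d.\ entries of $\xi_j$ and fixes $\HH_j$. Hence it preserves all norms and distances, and it does not change the distribution of the output on any example.

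\emph{Accumulated error.}
Let $\mathsf e=\sum_{j=1}^k\mathbf Ee_j$ and $\mathsf h=\sum_{j=1}^{k+1}\mathbf E\eta_j$, both of which are finite. Part (a) with $Y=0$, and $\|W_j\hat H_j\|\le1$, give
\[
\mathbf E\|\hat Z_{j+1}\|^2\le\mathbf E\big[\|\hat Z_j\|^2-e_j+1/k+\delta(\eta_j+e_j)\big].
\]
Summing over $j$ yields $\mathsf e\le2+\delta(\mathsf h+\mathsf e)$. Summing part (b) yields $\mathsf h\le2+\mathsf h/2+17\mathsf e$. Thus
\[
\mathsf h+\mathsf e\le4+35\mathsf e\le74+35\delta(\mathsf h+\mathsf e),\qquad\text{and so}\qquad\mathsf h+\mathsf e\le148.
\]
Next, condition on the earlier choices and use part (a) with $Y=Z_{j+1}$. The mask $\xi_j$ is independent of $\HH_j$, so $\|W_j\hat H_j-Z_{j+1}\|\le\|\hat Z_j-Z_j\|$. By induction,
\[
\mathbf E\|\hat Z_{k+1}-Z_{k+1}\|^2\le(1+1/k)^k\delta(\mathsf h+\mathsf e)\le444\,\delta.
\]

\emph{Counting.}
Choose $\delta=t^2/(64\cdot444)$. Then $\Lambda\le C\ln(2\Sigma/t)$. By part (c), the $k$ strings have expected total length at most $C\Sigma\Lambda^2/t^2$. By Markov's inequality, there is an outcome in which the squared error, $\eta_{k+1}$ and the length are all at most four times the bounds on their expectations. In this outcome,
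\[
\|\hat Z_{k+1}-Z_{k+1}\|\le t/4,\qquad\eta_{k+1}\le592,
\]
and the last frame belongs to a list of at most $\exp(C\Sigma\Lambda^2/t^2)$ frames that does not depend on the network.

The last frame has size $s_k=1$. For each frame in the list, take the cover in Lemma~\ref{lem:cover} with $A=25$ and $\zeta=t/4$. Some element $g$ of one of these covers is within $t/2$ of $Z_{k+1}$. By the Lipschitz property of $\ell$, Jensen's inequality and the clipping estimate, the vector $\big(E_\rr\,\ell(M_\rho g(i,\rr),y_i)\big)_{i\in[n]}$ is within $L_\ell M_\rho t$ of the losses of the original network. This proves Eq.~\eqref{eq:entropy}.

Finally, subtracting $\ell(0,y)$ leaves the Rademacher complexity unchanged and makes the class bounded by $L_\ell M_\rho$. This already gives Eq.~\eqref{eq:main} when $\Sigma>n$. When $\Sigma\le n$, use Eq.~\eqref{eq:dudley} with $\alpha=n^{-1/2}$, noting that $\ln(2\Sigma/t)\le C\ln n$ on the range of integration.
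\end{proof}

\subsection{Lower Bound for Deep Networks}
When all the budgets equal $s$, Theorem~\ref{thm:main} gives $s\sqrt{k/n}$ up to logarithms. One might hope for $\sqrt{ks/n}$, which would correspond to the sum of the stable ranks. The next theorem rules this out.

\begin{thm}\label{thm:lower}
Let $\rho=L=\hat B=B_0=\cdots=B_k=1$ and $s_0=\cdots=s_{k-1}=s$, where $s$ exceeds an absolute constant. Suppose that $d\ge s$, $4\log_2s\le k\le e^{\sqrt s}$ and $n\ge ks^2$. Then there is a sample of size $n$ on which
\[
\Rad(\F_\W)\ge\exp\big(-C\sqrt{\ln s}\,\ln\ln s\big)\;s\sqrt{\frac k{n\ln k}}.
\]
This holds already for networks of width at most $s$ whose activations, which vary between units, are fixed in advance.
\end{thm}

The first factor is $s^{-o(1)}$, so none of the exponents of $s$, $k$ and $n$ in Theorem~\ref{thm:main} can be improved for the class $\W$. In the construction, each storage unit holds almost $s$ labels in one vector of bounded norm. A single coordinate of that vector is too small to give a useful margin. We therefore store a codeword from which each label can be recovered in many disjoint ways, and add up the results.

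\begin{proof}
Let $h$ be the largest integer with $(h^2+3)2^{h^2}\le s$. Put $q=2^h$, $V=\mathbb F_q^h$, $N=|V|=2^{h^2}$ and $K=k-h^2-1$. Then $h\le\sqrt{\log_2s}$, $N\ge2^{-Ch}s$ and $K\ge k/2$.

\emph{The code.}
Let $\mathcal C$ be the linear space of maps $\chi\colon V\to\mathbb F_2$ whose sum over every affine line is zero. A polynomial of total degree at most $q-2$ sums to zero over every line, so its trace to $\mathbb F_2$ belongs to $\mathcal C$. Let $I=A^h$, where $A\subset\mathbb F_q$ has $\lfloor(q-2)/h\rfloor+1$ elements, so that $|I|\ge N/(2h)^h$. By interpolation, codewords take arbitrary prescribed values on $I$. Affine polynomials show that they also take arbitrary values on any two points. Thus a uniform codeword has independent uniform values on $I$, and pairwise independent uniform values on $V$.

Draw independent uniform codewords $\chi_{j,a}$ for $j\in[K]$ and $a\in[N]$. Let $Y_j$ be the $N\times N$ matrix with entries $(-1)^{\chi_{j,a}(v)}/\sqrt N$. Its rows are independent unit vectors, and $EY_j^\top Y_j=I_N$. For such a matrix, the matrix Chernoff bound \cite{Tro12} gives
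\[
\Pr[\|Y_j\|_\op^2\ge\tau]\le N(e/\tau)^\tau\qquad(\tau\ge e).
\]
With $\tau=C\ln(kN)$, all the matrices satisfy $\|Y_j\|_\op^2\le\tau$ with probability at least $1/2$. On this event we construct a network that outputs a fixed positive multiple of $(-1)^{\chi_{j,a}(v)}$ on an input $\x_{j,a,v}$, for all $j\in[K]$, $a\in[N]$ and $v\in I$.

\emph{The inputs.}
Fix $N\times N$ orthogonal matrices $O_1,\ldots,O_K$ such that rows of different matrices have inner product at most $1/2$. Independent Haar matrices have this property with positive probability, since each pair of rows fails with probability at most $e^{-N/8}$, and $\ln k\le\sqrt s$.

The state of the network has four registers: address, data, slack and control. The first three have dimension $N$, and the data register is indexed by $V$. The control register has $h^2$ blocks of $N/2$ coordinates. The total dimension is at most $s$. Fix a basis $b_1,\ldots,b_{h^2}$ of $V$ over $\mathbb F_2$, write $v=\sum_iv_ib_i$ with $v_i\in\{0,1\}$, and put $\omega=1/(8\sqrt{\tau N})$.

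The input $\x_{j,a,v}$ has the $a$th row of $O_j$ as its address, zero data and slack, and the value $4\omega hv_i$ throughout control block $i$. It does not depend on the codewords, and its norm is at most $2h^2$. Below, coordinates that are not mentioned get the identity activation, and orthogonal changes of basis are absorbed into the weight matrices.

\emph{Writing a codeword ($K$ layers).}
The matrix
\[
\frac1{\sqrt2}\Big[\;O_j,\ \ -\tau^{-1/2}Y_j,\ \ (I_N-Y_jY_j^\top/\tau)^{1/2},\ \ 0\;\Big]
\]
has orthonormal rows $u_{j,1},\ldots,u_{j,N}$. Layer $j$ extends them to an orthonormal basis and applies $t\mapsto\min\{t,3\alpha/4\}$ to these $N$ coordinates, where $\alpha=1/\sqrt2$.

Consider the input $\x_{j,a,v}$. Before layer $j$, all these coordinates are at most $\alpha/2$, so nothing changes. In layer $j$, the $a$th coordinate equals $\alpha$ and the others vanish, so the state moves by $-(\alpha/4)u_{j,a}$. In later layers, the coordinates are at most $\alpha/2+\alpha/4$, and again nothing changes. The data register ends with the entries $\omega(-1)^{\chi_{j,a}(u)}$, $u\in V$.

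\emph{Translating by $v$ ($h^2$ layers).}
The $i$th of these layers pairs the data coordinates $u$ and $u+b_i$. It replaces each pair by its sum and difference, both divided by $\sqrt2$. To each difference $D$, which satisfies $|D|\le2\omega$, it adds $1/h$ times a separate coordinate of control block $i$, and it discards that block. This linear map has spectral norm $\sqrt{1+h^{-2}}$.

The activation $t\mapsto\min\{t,4\omega-t\}$ sends $D+4\omega v_i$ to $(-1)^{v_i}D$. Hence the pair is swapped exactly when $v_i=1$. After these layers, the data entries are $\omega(-1)^{\chi_{j,a}(u+v)}$.

\emph{Decoding (one layer).}
For each of the $(N-1)/(q-1)$ lines through the origin, one unit adds the $q-1$ data entries at its nonzero points, with weights $(q-1)^{-1/2}$. These weight vectors are orthonormal. With $\omega'=\omega/\sqrt{q-1}$, the unit receives $\omega'(q-1-2p)$, where $p$ is the number of negative entries. The definition of $\mathcal C$ gives $p\equiv\chi_{j,a}(v)\pmod2$. Since $4$ divides $q$, the contraction
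\[
t\mapsto-\frac{2\omega'}\pi\sin\frac{\pi t}{2\omega'}
\]
returns $(2\omega'/\pi)(-1)^{\chi_{j,a}(v)}$. The output weights form a unit vector with equal positive entries. The output therefore has sign $(-1)^{\chi_{j,a}(v)}$ and magnitude $2\omega\sqrt{N-1}/(\pi(q-1))$.

The network has $k$ hidden layers, and the product of its spectral norms is at most $\sqrt e$. Divide the inputs by $2h^2$ and each matrix by its spectral norm, and rescale the activations accordingly. All widths are at most $s$, so the Frobenius constraints hold. We obtain a member of $\W$ with margin $\gamma\ge c/(h^2q\sqrt\tau)$, whose activations depend only on $s$ and $k$.

\emph{The Rademacher average.}
There are $P=KN|I|\le ks^2\le n$ inputs. Repeat each of them $\nu$ times, where $\nu\ge n/(3P)$ is the largest odd integer not exceeding $n/P$. Fill the sample with zero inputs, on which every network vanishes.

The sums of the Rademacher variables over the $P$ groups have independent uniform signs. These signs are independent of the absolute values of the sums, each of which has mean at least $c\sqrt\nu$. Draw the codewords uniformly subject to matching the signs on $I$. They are then independent and uniform in $\mathcal C$. Use the network above when all $\|Y_j\|_\op^2\le\tau$, and the zero network otherwise. This gives
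\[
\Rad(\F_\W)\ge\frac{c\gamma P\sqrt\nu}n\ge c\gamma\sqrt{\frac Pn}\ge\frac{cN}{h^2q\,(2h)^{h/2}}\sqrt{\frac k{n\ln(kN)}}.
\]
The theorem follows from the bounds on $h$ and $N$.
\end{proof}

\section{Conclusion}\label{sec:con}
For bias-free networks with bounded spectral and Frobenius norms, stable ranks can take the place of widths in the usual parameter count, at the rate $n^{-1/2}$ up to logarithms. For the mask-averaged loss, dropout of units multiplies this bound by $\rho^{(k+1)/2}$. Several questions remain. We do not know whether the quadratic dependence of $\Sigma$ on the stable rank is necessary for ReLU networks, or whether the factor $\ln^2n$ can be removed. Our lower bound does not address the dependence on $\rho$. It would also be useful to treat dropout of weights, and Frobenius distance from a nonzero initialization.

\end{document}
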